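# A Spanning-Tree Proof for Differentially Private Distributed Stochastic Optimization with Time-Varying Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang showed that two distributed stochastic gradient algorithms, one perturbing states and the other perturbing gradients, converge to the exact optimum while spending a finite privacy budget over infinitely many iterations. This paper gives a short, self-contained proof. The local gradients at the optimum sum to zero, so they can be routed along a spanning tree until they cancel. One application of Jensen's inequality then gives a closed recursion for the total squared error, without a consensus error or a spectral gap. Almost-sure and mean-square convergence follow from this recursion, and a single scalar induction gives both the convergence rates and the finite budget. The rates are at least as fast as the original ones, and the range of noise growth obtained for mean-square convergence is exact.

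**Index Terms:** Differential privacy, distributed stochastic optimization, two-time-scale stochastic approximation, convergence rate.

## I. Introduction

Agents that solve an optimization problem together must exchange messages, and those messages can expose the data behind their gradients. Differential privacy [2] limits the exposure by adding noise. In an iterative method the privacy loss accumulates with every round, so enough noise must be added to keep the total finite, but not so much that convergence fails.

The distributed gradient method of [3] tolerates noisy messages if a second step size damps the information received from neighbors [4]–[6]. Such damping was combined with differential privacy in [7]. Wang and Zhang [1] treated stochastic gradients by letting the sample size grow. Their main theorem states that exact convergence, with an explicit rate, is compatible with a finite budget over an infinite horizon. It consists of Theorems 1–4 and Corollary 1 of [1] for output perturbation, and Theorems 5–7 and Corollary 2 for gradient perturbation.

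Most of the work in such proofs goes into the disagreement between agents. In [1], recursions for the consensus error and for the network average are coupled by a Lyapunov function with a time-varying weight. In [8], the growth of the states, the consensus error and the distance to the optimum are estimated in turn. The contraction framework of [9], for symmetric weights, compares the iterates with a fixed point and then compares that point with the optimum.

The argument closest to ours is that of Wu, Yin and Dai [10, Proposition 4], for symmetric weights, one step size and noiseless communication. They obtain a closed recursion for the total squared error. To do so, they extract a negative multiple of the consensus error from the spectral gap, bound two cross terms by the consensus error, and absorb each by Young's inequality. A similar absorption is used for penalty methods in [11], [12]. This raises the question whether the disagreement needs to be estimated at all. We show that it does not.

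The contributions are the following.

- The recursion for the total squared error is derived from a spanning tree and one use of Jensen's inequality (Lemma 2). Compared with [1], [8], [9], there is no second error sequence, weighted Lyapunov function or auxiliary fixed point. Compared with [10], the cross terms cancel exactly, so the spectral estimate and both absorptions disappear. The weights need not be symmetric.
- The main theorem of [1] is proved for both algorithms. Its product and sum estimates, with their case distinctions, are replaced by one induction (Lemma A.1). Several step-size restrictions are removed, and the noise exponents in the rates improve.

Theorems 1–7 and Corollaries 1–2 carry the same numbers as their counterparts in [1]. The condition $\sum_k\alpha_k=\infty$ is missing from the printed Theorems 3 and 6 of [1]. We include it because they are false without it (Example 1). Smaller corrections are noted in Remarks 1 and 6.

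Section II fixes the setting. Sections III and IV treat output and gradient perturbation. Section V gives two examples, Section VI concludes, and Appendix A proves two standard lemmas.

**Notations:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $\|\cdot\|_1$ is the $\ell_1$ norm. Dropping the agent index means stacking over agents, as in $x_k=(x_{1,k},\dots,x_{n,k})$. Constants in $O(\cdot)$ do not depend on $k$.

## II. Problem formulation

### A. Distributed stochastic optimization

The agents $\mathcal V=\{1,\dots,n\}$ seek to solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E[\ell_i(x,\xi_i)].\tag{1}$$

**Assumption 1.** There are $L,\mu>0$ such that, for all $i,x,y$,

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|,\qquad \langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\ge\mu\|x-y\|^2 .$$

Thus (1) has a unique solution $x^*$, and $\sum_i\nabla f_i(x^*)=0$.

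### B. Distributed gradient methods

Agent $i$ starts from an arbitrary fixed $x_{i,0}$. At iteration $k\ge0$ it averages $\gamma_k\ge1$ sampled gradients,

$$g_i^k=\frac1{\gamma_k}\sum_{l=1}^{\gamma_k}g_i(x_{i,k},\xi_{i,k}^l),$$

and draws a privacy noise $n_{i,k}\in\mathbb R^d$. Each coordinate of $n_{i,k}$ has the Laplace density $(2\sigma_k)^{-1}e^{-|t|/\sigma_k}$, with variance $2\sigma_k^2$. All noise coordinates are independent of one another and of the samples. Let $\mathcal F_k$ be generated by the samples and noises drawn before iteration $k$.

**Assumption 2.** For some $\sigma_g>0$, every sampled gradient $g=g_i(x_{i,k},\xi_{i,k}^l)$ satisfies

$$\mathbb E[g\mid\mathcal F_k]=\nabla f_i(x_{i,k}),\qquad \mathbb E[\|g-\nabla f_i(x_{i,k})\|^2\mid\mathcal F_k]\le\sigma_g^2 .$$

**Assumption 3.** The communication graph is undirected and connected, and the neighborhood $\mathcal N_i$ contains $i$. The matrix $A=[a_{ij}]$ is doubly stochastic, with $a_{ij}\ge\underline a>0$ for $j\in\mathcal N_i$ and $a_{ij}=0$ otherwise.

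The algorithms use deterministic step sizes $\alpha_k,\beta_k>0$, with $\beta_k\le1$ for all large $k$. Several results concern the schedule

$$\alpha_k=a_1t_k^{-\alpha},\quad \beta_k=a_1t_k^{-\beta},\quad \gamma_k=\lceil a_3t_k^{\gamma}\rceil,\quad \sigma_k=\underline b\,t_k^{\eta},\qquad t_k=k+a_2,\tag{2}$$

where $a_1,a_2,a_3,\underline b>0$, $\alpha,\beta\in(0,1]$ and $\gamma,\eta\ge0$.

### C. Differential privacy

The adversary sees the whole transcript $y=(y_0,y_1,\dots)$, where $y_k$ collects the messages of iteration $k$. As in [1], the private input is $D=(D_k)_{k\ge0}$, where $D_k$ lists the sampled gradients used at iteration $k$. We allow $D_k$ to depend measurably on $y_0,\dots,y_k$.

**Definition 1** (Adjacency). Fix $C>0$. Inputs $D,D'$ are adjacent if, for every $k$ and every value of $y_0,\dots,y_k$, the lists $D_k,D_k'$ differ in at most one entry, and by at most $C$ in $\ell_1$ norm.

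For adjacent inputs and equal messages, the averaged gradients therefore satisfy

$$\|g^k-g'^k\|_1\le C/\gamma_k.\tag{3}$$

**Definition 2** (Differential privacy). An algorithm is $\varepsilon$-differentially private over an infinite horizon if $\mathbb P_D\{y\in\Upsilon\}\le e^\varepsilon\,\mathbb P_{D'}\{y\in\Upsilon\}$ for all adjacent $D,D'$ and all measurable sets $\Upsilon$ of infinite transcripts. The probabilities are over the privacy noises.

**Problem of interest:** Prove, for the two algorithms of [1], that $\varepsilon$ can be finite while every $x_{i,k}$ converges to $x^*$, and bound the rate.

## III. Differentially private optimization via output perturbation

**Algorithm 1** ([1]). Agent $i$ sends $y_{i,k}=x_{i,k}+n_{i,k}$ and updates

$$x_{i,k+1}=(1-\beta_k)x_{i,k}+\beta_k\sum_{j\in\mathcal N_i}a_{ij}y_{j,k}-\alpha_kg_i^k.\tag{4}$$

### A. Privacy analysis

In this subsection $\beta_k\le1$ for every $k$. For a fixed input, (4) expresses the state as a function of earlier messages, $x_k=q_k(y_0,\dots,y_{k-1})$. The *sensitivity* $\Delta_k$ is the supremum of $\|q_k-q_k'\|_1$ over adjacent inputs and over these messages. Comparing two runs at equal messages is the usual method [1], [13].

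**Lemma 1.** $\Delta_0=0$, and

$$\Delta_{k+1}\le(1-\beta_k)\Delta_k+C\alpha_k/\gamma_k.\tag{5}$$

*Proof:* The initial state does not depend on the input. Subtract the two copies of (4). The message terms cancel, and (3) bounds the gradient terms. ∎

**Theorem 1.** If $\varepsilon=\sum_{k\ge1}\Delta_k/\sigma_k$ is finite, then Algorithm 1 is $\varepsilon$-differentially private over an infinite horizon.

*Proof:* Apply Lemma A.2 to $y_k=q_k(y_0,\dots,y_{k-1})+n_k$. ∎

**Theorem 2.** Use (2) with $a_1\le a_2^\beta$. Suppose that $\alpha+\gamma-\beta+\eta>1$ and, if $\beta=1$, also that $a_1+\eta>1$. Then $\varepsilon$ is finite.

*Proof:* Choose $p$ with $1-\eta<p\le\alpha+\gamma-\beta$, and with $p<a_1$ if $\beta=1$. The last term of (5) is $O(t_k^{-\beta-p})$. Lemma A.1 with $\theta=\beta$ and $c=a_1$ gives $\Delta_k=O(t_k^{-p})$. Hence $\Delta_k/\sigma_k=O(t_k^{-p-\eta})$ is summable. ∎

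**Remark 1.** This covers all three cases of [1, Theorem 2]. Its case i) gives $a_1+\eta>\alpha+\gamma-1+\eta>1$, its case ii) gives $\alpha+\gamma-1+\eta\ge a_1+\eta>1$, and its case iii) is our hypothesis for $\beta<1$. The unrolled form of (5) in [1, Lemma 1] omits the summand $C\alpha_{k-1}/\gamma_{k-1}$ for $k>1$. We do not use that form.

**Remark 2.** Definition 1 changes one gradient value per iteration, as [1] does. Changing a raw sample also moves the hidden state, and hence the later gradients. The proof covers this too when $\beta<\alpha$. Suppose that every $g_i(\cdot,\xi)$ is $\Lambda$-Lipschitz in $\ell_1$, and that in each iteration at most one sample $\xi$ is replaced by some $\xi'$ with $\sup_x\|g_i(x,\xi)-g_i(x,\xi')\|_1\le C$. The factor $1-\beta_k$ in (5) then becomes $1-\beta_k+\Lambda\alpha_k$, which is eventually at most $1-\beta_k/2$. Since $\beta<1$, the proof of Theorem 2 applies with $c=a_1/2$.

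### B. Convergence analysis

Let $[m_{ij}]=(1-\beta_k)I+\beta_kA$, suppressing the index $k$. Then (4) reads

$$x_{i,k+1}=\sum_{j\in\mathcal N_i}m_{ij}x_{j,k}-\alpha_k\nabla f_i(x_{i,k})+w_{i,k},\tag{6}$$

where $w_{i,k}=\beta_k\sum_ja_{ij}n_{j,k}-\alpha_k(g_i^k-\nabla f_i(x_{i,k}))$. Put $\tau_k=\beta_k\sigma_k$. By Assumption 2 and convexity of $\|\cdot\|^2$,

$$\mathbb E[w_{i,k}\mid\mathcal F_k]=0,\qquad \mathbb E[\|w_{i,k}\|^2\mid\mathcal F_k]\le4d\tau_k^2+2\sigma_g^2\alpha_k^2.\tag{7}$$

The only quantity we track is

$$V_k=\sum_{i=1}^n\|x_{i,k}-x^*\|^2 .$$

Since the gradients are Lipschitz, (6) and (7) show by induction that $\mathbb E[V_k]<\infty$ for every $k$.

**Lemma 2.** Suppose that Assumptions 1 and 3, (6) and (7) hold, and that $\alpha_k\to0$. Then there are constants $K,k_0$ such that, for $k\ge k_0$,

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le\Big(1-\frac32\mu\alpha_k\Big)V_k+r_k,\qquad r_k=K\Big(\frac{\alpha_k^2}{\beta_k}+\tau_k^2\Big).\tag{8}$$

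*Proof:* Root a spanning tree of the graph at agent 1, and let $\pi(i)$ be the parent of $i\ne1$. Let $s_i$ be the sum of $\nabla f_j(x^*)$ over $j=i$ and all descendants $j$ of $i$. Then

$$s_1=0,\qquad s_j=\nabla f_j(x^*)+\sum_{i:\,\pi(i)=j}s_i .$$

Fix $k$ with $\beta_k\le1$, so that $[m_{ij}]$ is doubly stochastic and $m_{ij}>0$ for $j\in\mathcal N_i$. Split each agent's gradient between itself and its parent:

$$v_{ii}=\nabla f_i(x_{i,k})-s_i,\qquad v_{i\pi(i)}=s_i\quad(i\ne1),\qquad v_{ij}=0\ \text{ otherwise}.$$

The row and column sums of this array are

$$\sum_jv_{ij}=\nabla f_i(x_{i,k}),\qquad \sum_iv_{ij}=\nabla f_j(x_{j,k})-\nabla f_j(x^*).\tag{9}$$

Write $e_j=x_{j,k}-x^*$. By the row sums, (6) becomes $x_{i,k+1}-x^*=\hat e_i+w_{i,k}$, where

$$\hat e_i=\sum_{j\in\mathcal N_i}m_{ij}\Big(e_j-\frac{\alpha_kv_{ij}}{m_{ij}}\Big).$$

Apply Jensen's inequality to this weighted mean, expand the squares, and use the column sums of $[m_{ij}]$ and $[v_{ij}]$:

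$$\begin{aligned}\sum_i\|\hat e_i\|^2&\le\sum_i\sum_{j\in\mathcal N_i}m_{ij}\Big\|e_j-\frac{\alpha_kv_{ij}}{m_{ij}}\Big\|^2\\&=V_k-2\alpha_k\sum_j\langle e_j,\nabla f_j(x_{j,k})-\nabla f_j(x^*)\rangle+\alpha_k^2\sum_i\sum_{j\in\mathcal N_i}\frac{\|v_{ij}\|^2}{m_{ij}}.\end{aligned}\tag{10}$$

By Assumption 1, the inner products sum to at least $\mu V_k$, and $\|v_{ii}\|\le L\|e_i\|+\|\nabla f_i(x^*)-s_i\|$. Also $m_{ii}\ge\underline a$ and $m_{i\pi(i)}\ge\underline a\beta_k$. Therefore

$$\sum_i\|\hat e_i\|^2\le\Big(1-2\mu\alpha_k+\frac{2L^2}{\underline a}\alpha_k^2\Big)V_k+H\frac{\alpha_k^2}{\beta_k},$$

where $H=\underline a^{-1}\sum_i\big(2\|\nabla f_i(x^*)-s_i\|^2+\|s_i\|^2\big)$ is a constant.

Each $\hat e_i$ is $\mathcal F_k$-measurable, so (7) gives

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le\sum_i\|\hat e_i\|^2+4nd\tau_k^2+2n\sigma_g^2\alpha_k^2 .$$

This proves (8) with $K=H+2n\sigma_g^2+4nd$, once $\beta_k\le1$ and $\alpha_k\le\mu\underline a/(4L^2)$. ∎

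**Remark 3.** The difficulty in the distributed problem is that the vectors $\nabla f_i(x^*)$ do not vanish individually. Identity (9) removes it. The update uses the row sums, which are the actual gradients. The cross term uses the column sums, which are the differences that strong convexity controls. Up to sign, the $s_i$ are the Lagrange multipliers of the constraints $x_i=x_{\pi(i)}$. Edge multipliers are familiar from primal-dual methods [14], and routing along paths is a classical way to bound spectral gaps [15]. We do not know of an earlier use of the cancellation (9)–(10).

**Assumption 4.** $\sum_k\alpha_k=\infty$, $\ \sum_k\alpha_k^2/\beta_k<\infty$ and $\sum_k\beta_k^2\sigma_k^2<\infty$.

**Theorem 3.** Under Assumptions 1–4, Algorithm 1 satisfies $x_{i,k}\to x^*$ almost surely and in mean square for every $i\in\mathcal V$.

*Proof:* Assumption 4 gives $\alpha_k\to0$, so Lemma 2 applies, and $\sum_kr_k<\infty$. Following [16], put $Z_k=V_k+\sum_{l\ge k}r_l$. By (8),

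$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k-\mu\alpha_kV_k,\qquad k\ge k_0 .$$

A nonnegative supermartingale converges almost surely, and its means are nonincreasing. Hence $V_k$ converges almost surely, and $\mathbb E[V_k]$ converges. Taking expectations and summing gives $\mu\sum_{k\ge k_0}\alpha_k\mathbb E[V_k]\le\mathbb E[Z_{k_0}]<\infty$. Since $\sum_k\alpha_k=\infty$, the limit of $\mathbb E[V_k]$ is $0$. By Fatou's lemma, so is the almost-sure limit of $V_k$. ∎

**Remark 4.** Assumption 4 of [1] also bounds $\sup_k\alpha_k/\beta_k$ in terms of the spectral gap and lists two series involving $\gamma_k$. The proof there uses monotonicity of $\alpha_k/\beta_k$ as well. None of these is used here.

**Theorem 4.** Let Assumptions 1–3 hold. Take $\alpha_k,\beta_k$ from (2) with $\beta<\alpha$, any $\gamma_k$, and $\sigma_k=O(t_k^\eta)$. Then Algorithm 1 satisfies $\mathbb E[\|x_{i,k}-x^*\|^2]=O(t_k^{-p})$, where

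$$p=\begin{cases}\min\{\alpha-\beta,\ 2\beta-\alpha-2\eta\},&\alpha<1,\\ \min\{1-\beta,\ 2\beta-1-2\eta,\ a_1\mu\},&\alpha=1.\end{cases}$$

*Proof:* Here $r_k=O(t_k^{\beta-2\alpha}+t_k^{2\eta-2\beta})=O(t_k^{-\alpha-p})$. Take expectations in (8), and apply Lemma A.1 with $\theta=\alpha$ and $c=\frac32a_1\mu$. ∎

**Corollary 1.** Let Assumptions 1–3 hold, and use (2) with $a_1\le a_2^\beta$. If

$$\beta<\alpha,\qquad \eta<\beta-\alpha/2,\qquad \alpha+\gamma-\beta+\eta>1,$$

then Algorithm 1 converges in mean square and has a finite privacy budget over an infinite horizon. If also $2\alpha-\beta>1$ and $\eta<\beta-1/2$, it converges almost surely.

*Proof:* Theorem 2 applies because $\beta<1$, and $p>0$ in Theorem 4. The last two conditions give Assumption 4. ∎

**Remark 5.** For $\alpha<1$, the exponent in [1, Theorem 4] is $\min\{\alpha-\beta,\,3\beta-2\alpha-2\eta\}$. For $\alpha=1$ it is $\min\{1-\beta,\,3\beta-2-2\eta,\,a_1\mu-1+\beta\}$, with an extra factor $\ln k$. Theorem 4 keeps the first entry, raises each other entry by $\alpha-\beta$, and removes the logarithm. The condition $\eta\le(3\beta-2)/2$ of [1, Corollary 1] implies $\eta<\beta-1/2\le\beta-\alpha/2$, so that corollary is contained in ours.

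## IV. Differentially private optimization via gradient perturbation

**Algorithm 2** ([1]). Agent $i$ sends $y_{i,k}=x_{i,k}$ and updates

$$x_{i,k+1}=(1-\beta_k)x_{i,k}+\beta_k\sum_{j\in\mathcal N_i}a_{ij}x_{j,k}-\alpha_k(g_i^k+n_{i,k}).\tag{11}$$

### A. Privacy analysis

**Theorem 5.** If $\varepsilon=\sum_{k\ge0}C/(\gamma_k\sigma_k)$ is finite, then Algorithm 2 is $\varepsilon$-differentially private over an infinite horizon. Under (2), the sum is finite when $\gamma+\eta>1$.

*Proof:* Put $z_k=g^k+n_k$. By (11), the messages $y_0,\dots,y_k$ are functions of $z_0,\dots,z_{k-1}$, and these functions do not depend on the input. For a fixed input, $g^k$ is therefore a function of $z_0,\dots,z_{k-1}$. By (3), Lemma A.2 applies to $z$ with $\Delta_k=C/\gamma_k$. Its conclusion passes to $y$, which is a fixed measurable function of $z$. Under (2), the summands are $O(t_k^{-\gamma-\eta})$. ∎

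**Remark 6.** The sum in [1, Theorem 5] starts at $k=1$. The proof above gives that value when $D_0=D_0'$. The condition $\sigma_k=O(t_k^\eta)$ printed there must be read as an exact order, as in [1, Corollary 2], since an upper bound on the noise cannot give privacy.

### B. Convergence analysis

The update (11) has the form (6) with $w_{i,k}=-\alpha_kn_{i,k}-\alpha_k(g_i^k-\nabla f_i(x_{i,k}))$. Thus (7), and with it Lemma 2, holds with $\tau_k=\alpha_k\sigma_k$.

**Assumption 5.** $\sum_k\alpha_k=\infty$, $\ \sum_k\alpha_k^2/\beta_k<\infty$ and $\sum_k\alpha_k^2\sigma_k^2<\infty$.

**Theorem 6.** Under Assumptions 1–3 and 5, Algorithm 2 satisfies $x_{i,k}\to x^*$ almost surely and in mean square for every $i\in\mathcal V$.

*Proof:* Assumption 5 gives $\alpha_k\to0$, $\sum_kr_k<\infty$ and $\sum_k\alpha_k=\infty$. The proof of Theorem 3 used only these facts and (8). ∎

**Theorem 7.** Under the hypotheses of Theorem 4, Algorithm 2 satisfies $\mathbb E[\|x_{i,k}-x^*\|^2]=O(t_k^{-p})$, where

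$$p=\begin{cases}\min\{\alpha-\beta,\ \alpha-2\eta\},&\alpha<1,\\ \min\{1-\beta,\ 1-2\eta,\ a_1\mu\},&\alpha=1.\end{cases}$$

*Proof:* Now $r_k=O(t_k^{\beta-2\alpha}+t_k^{2\eta-2\alpha})=O(t_k^{-\alpha-p})$. Take expectations in (8), and apply Lemma A.1 with $\theta=\alpha$ and $c=\frac32a_1\mu$. ∎

**Corollary 2.** Let Assumptions 1–3 hold, and use (2). If

$$\beta<\alpha,\qquad\eta<\alpha/2,\qquad\gamma+\eta>1,$$

then Algorithm 2 converges in mean square and has a finite privacy budget over an infinite horizon. If also $2\alpha-\beta>1$ and $\eta<\alpha-1/2$, it converges almost surely.

*Proof:* Theorem 5 applies, and $p>0$ in Theorem 7. The last two conditions give Assumption 5. ∎

**Remark 7.** Both convergent series in Assumption 5 are required in [1], whose further condition $\sum_k\alpha_k^2\sigma_k^2/\beta_k<\infty$ is not needed. The exponent in [1, Theorem 7] is $\min\{\beta-2\eta,\,\alpha-\beta-2\eta\}$, with the extra entry $a_1\mu-1+\beta$ and a factor $\ln k$ when $\alpha=1$. It never exceeds ours. The condition $\eta\le\min\{\beta,\alpha-\beta\}/2$ of [1, Corollary 2] implies $\eta<\alpha/2$.

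## V. Examples

In both examples, $d=1$, $f_i(x)=x^2/2$, the gradients are exact, and $x_{i,0}=1$. Thus $x^*=0$.

**Example 1** (The condition $\sum_k\alpha_k=\infty$ cannot be dropped). Take $\alpha_k=c2^{-k}$, $\beta_k=1/2$, $\gamma_k=2$ and $\sigma_k=2^{-k}$, with $0<c<1/2$. Every series in Assumptions 4 and 5 of [1] converges. The upper bound imposed there on $\sup_k\alpha_k/\beta_k=2c$ has a positive limit as $c\to0$, so it holds for small $c$. Yet for either algorithm

$$\mathbb E[x_{i,k}]=\prod_{l<k}(1-\alpha_l)\ge1-2c>0,$$

which rules out mean-square convergence to $x^*$.

**Example 2** (The mean-square noise thresholds are exact). Use (2), and let $u_k=\mathbb E[(\frac1n\sum_ix_{i,k})^2]$. Averaging (4) or (11) over the agents gives

$$u_{k+1}=(1-\alpha_k)^2u_k+\frac{2\tau_k^2}{n}\ \ge\ u_k+2\alpha_k\Big(\frac{\tau_k^2}{n\alpha_k}-u_k\Big).$$

Suppose that $\eta\ge\beta-\alpha/2$ in Algorithm 1, or $\eta\ge\alpha/2$ in Algorithm 2. Then $\tau_k^2/\alpha_k$ is bounded away from zero. If $u_k$ tended to $0$, it would eventually be strictly increasing, which is impossible for a nonnegative sequence with limit $0$. So mean-square convergence fails as soon as $\eta$ reaches the threshold in Corollary 1 or 2.

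## VI. Concluding remarks

Routing the gradients at the optimum along a spanning tree reduces the convergence analysis of both algorithms to the single inequality (10). The rates and the budget for output perturbation then follow from the same scalar lemma. The constants depend on the tree and on the smallest weight, and may be worse than spectral constants on well-connected networks. The exponent $\alpha-\beta$, which already appears in [1], is not claimed to be optimal.

## Appendix A. Lemmas

The first lemma is a form of Chung's lemma [17]. The second is adaptive composition of the Laplace mechanism [2].

**Lemma A.1.** Let $c,B>0$, $0<\theta\le1$ and $p\in\mathbb R$, with $p<c$ if $\theta=1$. If nonnegative numbers $u_k$ satisfy

$$u_{k+1}\le(1-ct_k^{-\theta})u_k+Bt_k^{-\theta-p}$$

for all large $k$, then $u_k=O(t_k^{-p})$.

*Proof:* Put $p_+=\max\{p,0\}$. Choose $\delta>0$ and $k_1$ such that, for $k\ge k_1$, the recursion holds, $ct_k^{-\theta}\le1$, and $(c-\delta)t_k^{-\theta}\ge p_+/t_k$. Choose $M\ge B/\delta$ with $u_{k_1}\le Mt_{k_1}^{-p}$. If $k\ge k_1$ and $u_k\le Mt_k^{-p}$, then

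$$u_{k+1}\le Mt_k^{-p}\big(1-(c-\delta)t_k^{-\theta}\big)\le Mt_k^{-p}(1-p_+/t_k)\le Mt_{k+1}^{-p},$$

because $(1+1/t)^{-p}\ge1-p_+/t$ for $t>0$. Induction completes the proof. ∎

**Lemma A.2.** Let $z_k=q_k(z_0,\dots,z_{k-1})+n_k$ and $z_k'=q_k'(z_0',\dots,z_{k-1}')+n_k$, where the measurable maps $q_k,q_k'$ satisfy $\|q_k-q_k'\|_1\le\Delta_k$ pointwise. If $\varepsilon=\sum_{k\ge0}\Delta_k/\sigma_k<\infty$, then $\mathbb P\{z\in\Upsilon\}\le e^\varepsilon\,\mathbb P\{z'\in\Upsilon\}$ for every measurable set $\Upsilon$ of infinite sequences.

*Proof:* The density of $(z_0,\dots,z_T)$ at $(\zeta_0,\dots,\zeta_T)$ is

$$\prod_{k=0}^T(2\sigma_k)^{-nd}\exp\big(-\|\zeta_k-q_k(\zeta_0,\dots,\zeta_{k-1})\|_1/\sigma_k\big).$$

By the triangle inequality, it is at most $e^\varepsilon$ times the density of $(z_0',\dots,z_T')$ at the same point. So the claim holds on the algebra of sets that depend on finitely many coordinates. It is preserved under increasing unions and decreasing intersections. By the monotone class theorem, it holds on the $\sigma$-algebra that this algebra generates. ∎
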